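# A constructive form of Prékopa's theorem: convex models of quasi-polynomial size for well-scaled logconcave integrals

Claude

*Autonomous unpublished manuscript*

**Abstract**

If $f(z,y)$ is convex, then so is $\phi(z)=-\log\int e^{-f(z,y)}dy$. We show that the integration can be approximately replaced by a minimization. For $z\in\mathbb R^n$ and $y\in\mathbb R^d$, we construct a random convex program from $(n+1)\exp(O(\log^4(dR/\epsilon)))$ copies of $f$. With high probability, its optimal value is within $\epsilon$ of $\phi(z)$ at all points where the integrand is well scaled with parameter $R$. If $f$ is described by a linear program, then so is the model. The error in the integral is relative, and exponentially small integrals are covered. We apply the construction to volumes, to the normal distribution function, and to probabilistic constraints with logconcave noise.

**Keywords** Convex optimization · Probabilistic problems · Logconcavity · Extended formulations

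## 1 Introduction

Our subject is the pair of convex problems

$$\min\ \phi(Tx)\quad\text{subject to}\quad Ax\le b, \tag{1}$$

$$\min\ c^Tx\quad\text{subject to}\quad Ax\le b,\quad \phi(Tx)\le\pi, \tag{2}$$

in which the difficult function is an integral,

$$\phi(z)=-\log\int_{\mathbb R^d}e^{-f(z,y)}\,dy\qquad(z\in\mathbb R^n), \tag{3}$$

and $f$ is jointly convex. The convexity of $\phi$ is the theorem of Prékopa (1973), on which probabilistic programming rests. To obtain the classic case, take a logconcave density $e^{-V}$ with distribution function $F$. Put $f(z,y)=V(y)$ for $y\le z$, and $f(z,y)=+\infty$ otherwise. Then $\phi=-\log F$.

Let us say that a function has *LP size* $s$ if its epigraph is a projection of a polyhedron described by at most $s$ inequalities and any number of equations. Sums, maxima and partial minimization preserve convexity, and they also preserve small LP size. Prékopa's theorem provides no description of $\phi$ in terms of a description of $f$. We ask how large a model of $\phi$ has to be, if it is to serve for all the data $T,A,b,c,\pi$ at once.

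The established polyhedral models are assembled from points or cuts. Prékopa (1990) described level sets of $F$ through p-efficient points, and Dentcheva et al. (2000) generated such points during optimization. Fábián et al. (2018) approximated the epigraph of $\phi$ from inside. Fábián et al. (2019), the starting point of the present work, randomized that scheme and reused a single model for a sequence of problems. A model of this kind is accurate near the iterates. To be accurate throughout the region $F\ge 1/2$, it may need exponentially many columns (Proposition 18).

Compact convex substitutes for a probabilistic constraint were proposed by Calafiore and Campi (2005) and Nemirovski and Shapiro (2006). They are safe, but can be conservative. Sample approximations that count violated scenarios need integer variables; see Luedtke et al. (2010). For a single two-sided normal constraint, Lubin et al. (2016) obtained a conic model that determines the risk within a factor of $1.25$.

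Random walks evaluate volumes in polynomial time (Dyer et al. 1991), and have been used to solve probabilistic problems (Kannan et al. 1995). An efficient algorithm does not, however, imply a small formulation. The second-order cone has small polyhedral approximations (Ben-Tal and Nemirovski 2001), while certain spectrahedra have none (Braun et al. 2015).

In this paper we construct a model of $\phi$ that has additive error $\epsilon$ and quasi-polynomial size, under the scaling conditions stated below. We know of no earlier formulation of subexponential size with such a guarantee for the integrals (3). The construction needs no value or gradient of $\phi$.

The starting point of the proof is the control formula of Boué and Dupuis (1998), from which Borell (2000) derived the Prékopa–Leindler inequality. Its optimal control is the drift of Föllmer (1985); see Lehec (2013). The closest computational work known to us is the polynomial parametrization of transport maps by El Moselhy and Marzouk (2012), which Kim et al. (2013) cast as a convex problem in the logconcave case. Polynomial decision rules were studied by Bampou and Kuhn (2011). Our main step is a degree bound: on each of polylogarithmically many time intervals, a control of *logarithmic* degree is nearly optimal, whatever the Lipschitz convex integrand.

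Sections 2 and 3 treat an idealized setting, with normal instead of Lebesgue measure. We write $|\cdot|$ for the square root of the sum of the squared entries of a vector, matrix or tensor.

**Assumption 1** The function $f:\mathbb R^n\times\mathbb R^d\to\mathbb R$ is convex, and a number $\rho\ge1$ is known such that
$$|f(z,y)-f(z',y')|\le\rho\,\big(\|z-z'\|_\infty+|y-y'|\big).$$

Section 2 proves the degree bound. Section 3 turns it into a finite convex program on a scenario tree. In Sect. 4 we return to (3) and admit hard constraints, replacing Assumption 1 with the following meaning of *well scaled*.

**Assumption 2** The function $f:\mathbb R^n\times\mathbb R^d\to[0,+\infty]$ is closed and convex. A number $R\ge1$ and a nonempty set $\mathcal Z\subseteq[-R,R]^n$ are such that, for every $z\in\mathcal Z$,

(a) $f\le R$ on a cube in $\mathbb R^{n+d}$ of half-side $1/R$, centered at some point $(z,y_0)$;

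(b) $\int|y|^2e^{-f(z,y)}dy\le R^2\int e^{-f(z,y)}dy<\infty$.

The main result, Theorem 12, gives a model $\psi$ that satisfies $\phi\le\psi\le\phi+\epsilon$ on $\mathcal Z$ with high probability. Section 5 deals with probabilistic problems, and Sect. 6 discusses the limitations of the results.

Throughout, $0<\epsilon\le1/2$, $g$ is a standard normal vector in $\mathbb R^d$, and $C$ denotes absolute constants. The case $n=0$, a single integral, is allowed.

## 2 Polynomial decision rules in an idealized setting

Let Assumption 1 hold. We fix $z$ and suppress it, so $f:\mathbb R^d\to\mathbb R$ is convex and $\rho$-Lipschitz. For $\tau\ge0$, put

$$f_\tau(y)=-\log \mathrm E\,e^{-f(y+\sqrt\tau g)}. \tag{4}$$

The quantity to be modeled is $f_1(0)$.

**Observation 3** *The function $f_\tau$ is $\rho$-Lipschitz, $(f_\tau)_h=f_{\tau+h}$, and*
$$-\tau\rho^2/2\le f_\tau-f\le\rho\sqrt{\tau d}.$$

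*Proof* The first two statements follow from (4). The upper bound is Jensen's inequality. For the lower bound, use $f(y+w)\ge f(y)+u^Tw$ with a subgradient $u$, which has $|u|\le\rho$. □

### 2.1 Derivative bounds

For a smooth map $Z:\mathbb R^p\to\mathbb R^d$ and $r\ge1$, define

$$[Z]_r=\frac1{r!}\,\sup\Big\{\big|\nabla^r(\theta^TZ)(w)\big| \;:\; w\in\mathbb R^p,\ |\theta|=1\Big\}.$$

In these seminorms, the derivatives of $\nabla f_\tau$ have bounds that depend neither on the dimension nor on $f$.

**Proposition 4** *For $\tau>0$ we have $0\preceq\nabla^2f_\tau\preceq I/\tau$, and*
$$[\nabla f_\tau]_r\le\tau^{-(r+1)/2}\qquad(r=1,2,\dots).$$

*Proof* Fix $y$, and let $Y$ have a density proportional to $\exp(-f(v)-|v-y|^2/2\tau)$. As $f$ is convex, the inequality of Brascamp and Lieb (1976) gives

$$\mathrm{Var}\,p(Y)\le\tau\,\mathrm E|\nabla p(Y)|^2 \tag{5}$$

for every polynomial $p$. Put $e(w,v)=e^{w^Tv}/\mathrm E\,e^{w^TY}$. Differentiating (4), we get

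$$\nabla f_\tau(y+\tau w)=\frac y\tau+w-\frac1\tau\,\mathrm E\big[Y\,e(w,Y)\big]. \tag{6}$$

The normal tails of $Y$ justify all differentiations under the expectation. In particular $\nabla^2f_\tau(y)=I/\tau-\mathrm{Cov}(Y)/\tau^2$. By (5), this proves the Hessian bound and the case $r=1$.

For a symmetric tensor $U$ of order $r$, define the polynomial
$$p_U(v)=\big\langle U,\nabla_w^r\,e(w,v)\big|_{w=0}\big\rangle .$$
Since $\mathrm E\,e(w,Y)=1$ identically, $\mathrm E\,p_U(Y)=0$ for $r\ge1$. Since $\partial e/\partial v_i=w_ie$, we have $\partial_ip_U=r\,p_{U_i}$, where $U_i$ is $U$ with its first index fixed at $i$. Hence (5) gives
$$\mathrm E\,p_U(Y)^2\le\tau r^2\sum_i\mathrm E\,p_{U_i}(Y)^2 .$$
For $r=0$ the polynomial is the constant $U$. Using $\sum_i|U_i|^2=|U|^2$, induction yields
$$\mathrm E\,p_U(Y)^2\le\tau^r(r!)^2|U|^2 .$$

Let now $r\ge2$ and $|\theta|=1$. Differentiating (6) $r$ times at $w=0$,
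$$\tau^{r+1}\big|\langle U,\nabla^r(\theta^T\nabla f_\tau)(y)\rangle\big|=\big|\mathrm{Cov}\big(\theta^TY,p_U(Y)\big)\big|\le\tau^{(r+1)/2}\,r!\,|U| .$$
The derivative tensor is symmetric, so we may take it as $U$. □

The $p_U$ are the Appell polynomials of $Y$. Iterating a Poincaré inequality in this manner is a known device in statistical estimation; see Kothari et al. (2018) and Liu and Li (2022). It is useful here because the same seminorms also control composition.

**Observation 5** *For smooth maps $Z:\mathbb R^p\to\mathbb R^d$, $Q:\mathbb R^d\to\mathbb R^d$ and $t>0$,*
$$\sum_{r\ge1}[Q\circ Z]_r\,t^r\le\sum_{j\ge1}[Q]_j\Big(\sum_{r\ge1}[Z]_r\,t^r\Big)^j .$$

*Proof* Fix a point $w$ and a unit vector $\theta$. The linear map $\Lambda_r:\theta'\mapsto\nabla^r(\theta'^TZ)(w)/r!$ has operator norm at most $[Z]_r$. The tensor $U_j=\nabla^j(\theta^TQ)(Z(w))/j!$ satisfies $|U_j|\le[Q]_j$. Composing Taylor expansions shows that $\nabla^r(\theta^TQ\circ Z)(w)/r!$ is the symmetrization of
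$$\sum_{j\ge1}\ \sum_{r_1+\dots+r_j=r,\ r_i\ge1}(\Lambda_{r_1}\otimes\dots\otimes\Lambda_{r_j})\,U_j .$$
Operator norms multiply under tensor products, and symmetrization does not increase $|\cdot|$. The claim follows on summing over $r$. □

### 2.2 A single stage

Fix positive integers $k,P$ and a stage length $0<h\le1$, and put $\delta=h/P$. The noise of the stage is a standard normal vector $G=(g_1,\dots,g_P)$ with blocks $g_i\in\mathbb R^d$. Let
$$S(w_1,\dots,w_P)=\sqrt\delta\,(w_1+\dots+w_P).$$
The operator norm of $S$ is $\sqrt h$, and $SG$ has covariance $hI$.

A *rule* is a map $u(G)=(u_1,\dots,u_P)$ in which $u_i\in\mathbb R^d$ depends only on $g_1,\dots,g_{i-1}$. We call it *polynomial* if its entries are polynomials of degree less than $k$. Expanding the entries in orthonormal Hermite polynomials, we write the polynomial rules as $u=H(G)\beta$ with $\beta\in\mathbb R^J$. Each column of the matrix $H(G)$ has a single nonzero entry, which is one of these polynomials. Thus

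$$\mathrm E|H(G)\beta|^2=|\beta|^2,\qquad \mathrm E|H(G)|^2=J\le(dP+1)^k. \tag{7}$$

For a Lipschitz function $v$, let

$$(\mathcal Tv)(y)=\min_\beta\Big\{\tfrac12|\beta|^2+\mathrm E\,v\big(y+S(G+H(G)\beta)\big)\Big\}. \tag{8}$$

Clearly $\sup|\mathcal Tv-\mathcal Tv'|\le\sup|v-v'|$.

**Theorem 6** *Let $f$ be convex and $\rho$-Lipschitz. Let $0<\tau\le1$ and $h=\eta\tau$, where $\eta=1/(64k)$. Then, everywhere in $\mathbb R^d$,*
$$f_{\tau+h}\ \le\ \mathcal Tf_\tau\ \le\ f_{\tau+h}+\frac dP+\rho\sqrt d\;2^{-k}.$$

*Proof* Fix $y$. For a rule $u$, write
$$\mathcal C(u)=\tfrac12\mathrm E|u|^2+\mathrm E f_\tau\big(y+S(G+u)\big).$$
If $u$ is polynomial, then $G\mapsto G+u(G)$ is a triangular diffeomorphism with Jacobian determinant $1$. A change of variables gives
$$e^{-f_{\tau+h}(y)}=\mathrm E\exp\Big(-f_\tau\big(y+S(G+u)\big)-G^Tu-\tfrac12|u|^2\Big).$$
As $\mathrm E\,G^Tu=0$, Jensen's inequality yields $f_{\tau+h}(y)\le\mathcal C(u)$. This is the lower bound.

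For the upper bound we start from a rule that need not be polynomial. With $s_i=\tau+h-(i-1)\delta\ge\tau$, let

$$Y_0=y,\qquad u_i=-\sqrt\delta\,\nabla f_{s_i}(Y_{i-1}),\qquad Y_i=Y_{i-1}+\sqrt\delta\,(g_i+u_i). \tag{9}$$

*The rule (9) is nearly optimal.* Realize $\sqrt\delta\,g_i$ as the increments of a Brownian motion $W$ on $[0,h]$. Let $dX_t=dW_t+b_t\,dt$ and $X_0=y$, where $b_t=u_i/\sqrt\delta$ on the $i$th subinterval. Then $X_{i\delta}=Y_i$.

The function $v(t,\cdot)=f_{\tau+h-t}$ satisfies $\partial_tv+\frac12\Delta v=\frac12|\nabla v|^2$. Put $D_t=b_t+\nabla v(t,X_t)$. Itô's formula gives
$$\mathcal C(u)=f_{\tau+h}(y)+\tfrac12\int_0^h\mathrm E|D_t|^2\,dt .$$
The process $D_t$ vanishes at the left end of each subinterval. Within the subinterval, Itô's formula for $\nabla v$ gives
$$dD_t=\nabla^2v\,D_t\,dt+\nabla^2v\,dW_t .$$
By Proposition 4, $\frac{d}{dt}\mathrm E|D_t|^2\le\frac2\tau\mathrm E|D_t|^2+\frac d{\tau^2}$. Hence
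$$\mathrm E|D_t|^2\le\frac d{2\tau}\big(e^{2\delta/\tau}-1\big)\le\frac{2d\delta}{\tau^2},$$
and consequently

$$\mathcal C(u)\le f_{\tau+h}(y)+d/P. \tag{10}$$

*Its higher derivatives are small.* Regard $Y_i$ as a function of $G$. Set $t=1/(4\sqrt\eta)$ and
$$a_i=\tau^{-1/2}\sum_{r\ge1}[Y_i]_r\,t^r .$$
We show by induction that $a_i\le1/2$. We have $a_0=0$. If $a_{l-1}\le1/2$, then Proposition 4 and Observation 5 give

$$\sum_{r\ge1}\big[\nabla f_{s_l}\circ Y_{l-1}\big]_r\,t^r\le\tau^{-1/2}\frac{a_{l-1}}{1-a_{l-1}}\le\tau^{-1/2}. \tag{11}$$

By (9),
$$Y_i=y+\sqrt\delta\sum_{l\le i}g_l-\delta\sum_{l\le i}\nabla f_{s_l}(Y_{l-1}).$$
The linear term has first seminorm $\sqrt{i\delta}\le\sqrt h$, and its higher seminorms vanish. Therefore $a_i\le\sqrt\eta\,t+\eta\le1/2$, which completes the induction. From (11) we now obtain

$$[u_i]_k\le\sqrt{\delta/\tau}\;(16\eta)^{k/2}. \tag{12}$$

*It can be truncated.* Let $p$ be a scalar entry of $u$, and let $p_j$ be the part of degree $j$ in its Hermite expansion. Termwise differentiation gives
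$$\mathrm E|\nabla^kp|^2=\sum_{j\ge k}\frac{j!}{(j-k)!}\,\mathrm E\,p_j^2\ \ge\ k!\sum_{j\ge k}\mathrm E\,p_j^2 .$$
Let $\bar u$ be obtained from $u$ by deleting all parts of degree $k$ or more. It is a polynomial rule, and $\mathrm E|\bar u|^2\le\mathrm E|u|^2$. Summing over the $dP$ entries and using (12),
$$\mathrm E|u-\bar u|^2\le dP\cdot k!\,\frac\delta\tau\,(16\eta)^k\le d\,(16k\eta)^k=d\,4^{-k}.$$
Since $f_\tau$ is $\rho$-Lipschitz, $\mathcal C(\bar u)\le\mathcal C(u)+\rho\sqrt d\,2^{-k}$. Together with (10), this proves the theorem. □

## 3 Working with a scenario tree

We chain the stages and sample the expectations in (8). Conditional sampling is standard in multistage programming, and its size is exponential in the number of stages (Shapiro 2006). Theorem 6 allows that number to be polylogarithmic.

### 3.1 A single branching

Let $\Psi^1,\dots,\Psi^M$ be independent copies of a random convex $\rho$-Lipschitz function with square integrable values and mean function $\bar\Psi$. Let $G^1,\dots,G^M$ be independent copies of $G$, also independent of these functions. Put

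$$\Psi'(y)=\min_\beta\Big\{\tfrac12|\beta|^2+\frac1M\sum_{s=1}^M\Psi^s\big(y+S(G^s+H(G^s)\beta)\big)\Big\}. \tag{13}$$

This is again a convex $\rho$-Lipschitz function.

**Observation 7** *For every $y$ we have*

(a) $\ \mathcal T\bar\Psi(y)-\rho^2J/(2M)\le\mathrm E\,\Psi'(y)\le\mathcal T\bar\Psi(y)$,

(b) $\ \big\|\Psi'(y)-\frac1M\sum_s\Psi^s(y)\big\|_{L^2}\le\rho\sqrt d+3^k\rho^2J$.

*Proof* Denote the $s$th summand in (13) by $\lambda_s(\beta)$. Its Lipschitz constant is at most $\rho|H(G^s)|$.

(a) Let $\beta^\star$ be optimal in the definition of $\mathcal T\bar\Psi(y)$. Substituting it in (13) gives the upper bound.

Expectation and subdifferentiation commute for finite convex integrands with integrable values (Rockafellar and Wets 1982). Hence there are independent, identically distributed subgradients $\zeta_s\in\partial\lambda_s(\beta^\star)$ with $\mathrm E\zeta_s=-\beta^\star$. Let $\bar\zeta$ be their average. At any $\beta$, the objective in (13) exceeds its value at $\beta^\star$ by at least
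$$(\beta^\star+\bar\zeta)^T(\beta-\beta^\star)+\tfrac12|\beta-\beta^\star|^2\ \ge\ -\tfrac12|\beta^\star+\bar\zeta|^2 .$$
By (7), $\mathrm E|\beta^\star+\bar\zeta|^2\le\rho^2J/M$.

(b) Taking $\beta=0$ bounds the difference from above by the average of $\rho|SG^s|$. From below, we use
$$\tfrac12|\beta|^2+\lambda_s(\beta)\ge\Psi^s(y)-\rho|SG^s|-\tfrac12\rho^2|H(G^s)|^2 .$$
A polynomial $p$ of degree at most $k$ in normal variables satisfies $\|p\|_{L^4}\le3^{k/2}\|p\|_{L^2}$ (hypercontractivity; see Janson 1997, Chapter 5). So the $L^2$ norm of $|H(G)|^2$ is at most $3^kJ$. □

### 3.2 The tree

Let $\ell$ be the least integer with $2^\ell\ge4d\rho/\epsilon$. We set

$$k=8\ell,\qquad \eta=\frac1{64k},\qquad L=128k\ell,\qquad P=2^\ell L,\qquad M=4^\ell LJ. \tag{14}$$

Put $\tau_j=(1+\eta)^{-j}$. Stage $j$ $(j=1,\dots,L)$ has length $h_j=\tau_{j-1}-\tau_j=\eta\tau_j$. A similar geometric splitting of the variance was used, for a different purpose, by Kane (2014).

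Let $\Psi_L=f$. For $j=L,\dots,1$, form $\Psi_{j-1}$ by (13) from $M$ independent copies of $\Psi_j$, with $h=h_j$. This defines a tree with $M^L$ leaves. By (7) and (14), $\log M=O(\ell^2)$ and $L=O(\ell^2)$. Hence $M^L=\exp(O(\ell^4))$.

**Proposition 8** *We have $|\mathrm E\,\Psi_0(0)-f_1(0)|\le\epsilon$ and $\mathrm{Var}\,\Psi_0(0)\le\exp(C\ell^2)$.*

*Proof* Let $e_j=\sup_y|\mathrm E\,\Psi_j(y)-f_{\tau_j}(y)|$. As $(1+\eta)^{1/\eta}\ge2$, we have $\tau_L\le4^{-\ell}$. So $e_L\le\epsilon/4$ by Observation 3. Theorem 6 and Observation 7(a) give
$$e_{j-1}\le e_j+\frac dP+\rho\sqrt d\,2^{-k}+\frac{\rho^2J}{2M}.$$
Each of the last three terms is at most $\epsilon/(4L)$. For the middle one, this follows from $L=1024\ell^2\le2^{7\ell}$. Thus $e_0\le\epsilon$.

By Observation 7(b) and the triangle inequality,
$$\|\Psi_0(0)-f(0)\|_{L^2}\le L\big(\rho\sqrt d+3^k\rho^2J\big)=\exp(O(\ell^2)).$$
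The same estimate shows, stage by stage, that the required square integrability holds. □

### 3.3 Reliability of the model

We restore the argument $z$.

**Theorem 9** *Given $n,d,\rho,\epsilon$, there are a number*
$$N\le(n+1)\exp\big(C\log^4(d\rho/\epsilon)\big)$$
*and random data $y_s\in\mathbb R^d$, $B_s\in\mathbb R^{d\times N}$ $(s=1,\dots,N)$ with the following property. For each $f$ satisfying Assumption 1, the convex function*

$$\psi_0(z)=\min_{\beta\in\mathbb R^N}\Big\{\tfrac12|\beta|^2+\frac1N\sum_{s=1}^Nf(z,\,y_s+B_s\beta)\Big\} \tag{15}$$

*satisfies, with probability at least $1-\epsilon$,*
$$\big|\psi_0(z)+\log\mathrm E\,e^{-f(z,g)}\big|\le\epsilon\qquad\text{for all }z\in[-\rho,\rho]^n .$$
*The distribution of the data does not depend on $f$.*

*Proof* Build the tree with tolerance $\epsilon'=\epsilon/5$, and let $\chi(z)$ be the value $\Psi_0(0)$ for the function $f(z,\cdot)$. Let $\psi_0$ be the average of $K$ independent copies of $\chi$.

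The nested minimizations can be performed jointly, with a vector $\beta_v\in\mathbb R^J$ for each inner node $v$. A node at depth $j$ has weight $K^{-1}M^{-j}$. The point at which $f(z,\cdot)$ is evaluated at a leaf is an affine function of the vectors $\beta_v$ of its ancestors. Its coefficients depend only on the sampled normal vectors. Rescaling each $\beta_v$ by the square root of its weight gives the form (15), with $N=KM^L$. There are at most $2KJM^{L-1}\le N$ variables, and we pad with zero columns.

By Proposition 8, $\mathrm E\chi(z)$ is within $\epsilon'$ of $-\log\mathrm Ee^{-f(z,g)}$. By Chebyshev's inequality, $\psi_0(0)$ is within $\epsilon'$ of its mean, except with probability $\exp(O(\ell^2))/K$.

Every realization of $\chi$ is $\rho$-Lipschitz in $\|\cdot\|_\infty$, so $|\chi(z)-\chi(0)|\le\rho^2$ on the cube. For a fixed $z$, Hoeffding's inequality shows that $\psi_0(z)-\psi_0(0)$ is within $\epsilon'$ of its mean, except with probability $2\exp(-K\epsilon'^2/2\rho^4)$. We apply this on a grid of at most $(1+\rho^2/\epsilon')^n$ points whose covering radius is $\epsilon'/\rho$.

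A choice $K=(n+1)\exp(O(\ell^2))$ makes the total failure probability at most $\epsilon$. Outside the failure event, the error is at most $3\epsilon'$ on the grid. Both functions being $\rho$-Lipschitz, it is at most $5\epsilon'$ on the cube. □

### 3.4 Passing to a linear program

Given $U\ge1$, take a grid of mesh $\sqrt{\epsilon/N}$ that just covers $[-\sqrt{2U},\sqrt{2U}]$. Let $q(t)$ interpolate $t^2/2$ linearly between the grid points, and let it be $+\infty$ beyond them. Replace $\frac12|\beta|^2$ in (15) by $\sum_iq(\beta_i)$, and denote the resulting function by $\psi_1$.

**Observation 10** *Let $f\ge0$. Then $\psi_1\ge\psi_0$ everywhere, and $\psi_1\le\psi_0+\epsilon$ wherever $\psi_0\le U$. If $f$ has LP size $s$, then $\psi_1$ has LP size $Ns+O(N^{3/2}\sqrt{U/\epsilon})$.*

*Proof* We have $q(t)\ge t^2/2$, and the excess is at most $\epsilon/(8N)$ on the grid interval. If $\psi_0(z)\le U$, the optimal $\beta$ in (15) has $|\beta|^2\le2U$, because $f\ge0$. Finally, $q$ has $O(\sqrt{UN/\epsilon})$ pieces. □

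## 4 Handling hard constraints

Let Assumption 2 hold. We replace $f$ by a Lipschitz minorant, and Lebesgue measure by a wide normal distribution. Put

$$\kappa=\frac{R(R+d)}\epsilon,\qquad\sigma=\frac R{\sqrt\epsilon},\qquad \hat f(p)=\inf_{w\in\mathbb R^{n+d}}\big\{f(p-w)+\kappa\|w\|_\infty\big\}. \tag{16}$$

The function $\hat f$ is finite, convex and $\kappa$-Lipschitz in $\|\cdot\|_\infty$. Moreover $0\le\hat f\le f$.

**Observation 11** *For $z\in\mathcal Z$,*
$$e^{-\epsilon/2}\,e^{-\phi(z)}\le\int e^{-\hat f(z,y)-|y|^2/2\sigma^2}dy\le\int e^{-\hat f(z,y)}dy\le\frac{e^{-\phi(z)}}{1-\epsilon}.$$

*Proof* The first inequality follows from $\hat f\le f$, Assumption 2(b) and Jensen's inequality. The second is trivial.

For the third, let $p_0=(z,y_0)$ be the center in Assumption 2(a), and let $p=(z,y)$. For $t>0$ put
$$f^t(p)=\inf_{\|w\|_\infty\le t}f(p-w),\qquad \mu=\frac{tR}{1+tR}.$$
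If $\|w\|_\infty\le t$, then
$$(1-\mu)p+\mu p_0=(1-\mu)(p-w)+\mu\Big(p_0+\frac w{tR}\Big),$$
and the last point lies in the cube around $p_0$. Convexity and $f\ge0$ give $f((1-\mu)p+\mu p_0)\le f^t(p)+\mu R$. Integrating in $y$,
$$\int e^{-f^t(z,y)}dy\le e^{\mu R}(1-\mu)^{-d}e^{-\phi(z)}\le e^{tR(R+d)}e^{-\phi(z)}=e^{\epsilon\kappa t}e^{-\phi(z)} .$$
Since $f^t(p)\le f(p-w)$ for all $t\ge\|w\|_\infty$, we also have
$$e^{-\hat f(p)}\le\int_0^\infty\kappa e^{-\kappa t}e^{-f^t(p)}\,dt .$$
Integrating this in $y$ completes the proof. □

**Theorem 12** *Given $n,d,R,\epsilon$, there are a number*
$$N\le(n+1)\exp\big(C\log^4(dR/\epsilon)\big),$$
*constants $c_0$ and $\kappa>0$, a univariate polyhedral function $q$, and random data $(y_s,B_s)_{s\le N}$ with the following property. For each $f$ and $\mathcal Z$ satisfying Assumption 2, the convex function*

$$\psi(z)=c_0+\inf_{\beta,\,w_1,\dots,w_N}\Big\{\sum_{i=1}^Nq(\beta_i)+\frac1N\sum_{s=1}^N\Big[f\big((z,y_s+B_s\beta)-w_s\big)+\kappa\|w_s\|_\infty\Big]\Big\} \tag{17}$$

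*satisfies, with probability at least $1-\epsilon$,*
$$\phi(z)\le\psi(z)\le\phi(z)+\epsilon\qquad\text{for all }z\in\mathcal Z .$$
*If $f$ has LP size $s$, then $\psi$ has LP size $(s+n+1)(n+1)\exp(C\log^4(dR/\epsilon))$.*

*Proof* We use (16), Theorem 9 and Observation 10 with tolerance $\epsilon'=\epsilon/6$. The function $\hat f(z,\sigma y)$ satisfies Assumption 1 with $\rho=\kappa\sigma\ge R$, and $\log(d\rho/\epsilon')=O(\log(dR/\epsilon))$. With $c_1=\frac d2\log(2\pi\sigma^2)$, Observation 11 gives
$$-2\epsilon'\le-\log\mathrm E\,e^{-\hat f(z,\sigma g)}-c_1-\phi(z)\le\epsilon'/2\qquad(z\in\mathcal Z).$$

By Assumption 2(a), $\phi\le R+d\log R$ on $\mathcal Z$. So on the event of Theorem 9 we have $\psi_0\le U:=R+d\log(3R\sigma)+2$ on $\mathcal Z$. Observation 10 then yields
$$-3\epsilon'\le\psi_1-c_1-\phi\le3\epsilon'\qquad\text{on }\mathcal Z .$$
Take $\psi=\psi_1-c_1+3\epsilon'$. Writing out $\hat f$ and absorbing $\sigma$ into the data gives (17). The function $\hat f$ has LP size $s+O(n+d)$, so the size bound follows from Observation 10. □

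Conic descriptions of $f$ are inherited in the same way, as (17) consists of $N$ copies of the epigraph of $f$ joined by linear constraints. Taking $f=0$ on a convex set and $f=+\infty$ elsewhere, we obtain a model of the volume function.

**Corollary 13** *Let $\mathcal K\subseteq\{(z,y):\|z\|_\infty\le R,\ |y|\le R\}$ be closed and convex. With probability at least $1-\epsilon$, the model (17) satisfies*
$$e^{-\psi(z)}\le\mathrm{vol}_d\{y:(z,y)\in\mathcal K\}\le e^{\epsilon}e^{-\psi(z)}$$
*for all $z$ such that $\mathcal K$ contains a cube of half-side $1/R$ centered at some point $(z,y_0)$.*

**Remark 14** In high dimension, no single realization of the data works for every $f$. Let $n=0$, $R=d$, and let $\mathcal K$ be the unit ball. An optimal solution of (17) uses $N$ points of $\mathcal K$. The convex hull of these points and the vectors $\pm e_i$ is also well scaled, and it has the same model value. By the inequality of Elekes (1986), its volume is at most $(N+2d)2^{-d}\,\mathrm{vol}(\mathcal K)$. Data of subexponential size that are independent of $f$ must therefore be random.

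## 5 Application to probabilistic problems

### 5.1 The normal distribution function

Let $F$ be an $n$-dimensional standard normal distribution function, and let $\phi=-\log F$. We write the components of the random vector as $a_i^Tg$, with unit vectors $a_i\in\mathbb R^d$ and $d\le n$. The function

$$f(z,y)=\rho\,\max\big\{0,\ \max_i(a_i^Ty-z_i)\big\} \tag{18}$$

satisfies Assumption 1 and has LP size $n+1$. If $\zeta$ is exponentially distributed with mean $1/\rho$, and $\mathbf 1$ is the vector of ones, then

$$\mathrm E\,e^{-f(z,g)}=\mathrm E\,F(z+\zeta\mathbf 1). \tag{19}$$

**Corollary 15** *Let the correlation matrix have least eigenvalue $\lambda>0$, and let $r\ge1$. There is a random model $\psi$ of LP size $\exp\big(C\log^4(nr/(\lambda\epsilon))\big)$ such that, with probability at least $1-\epsilon$, we have $\phi\le\psi\le\phi+\epsilon$ on $[-r,r]^n$.*

*Proof* On the cube $[-r-2,-r-1]^n$, the density is at least $(2\pi)^{-n/2}\exp(-n(r+2)^2/2\lambda)$. Hence $\phi(z-\mathbf 1)\le U:=n(r+2)^2/\lambda$ for $z\in[-r,r]^n$. By convexity and $\phi\ge0$, we get $\phi(z+t\mathbf 1)\ge\phi(z)-tU$ for $t\ge0$.

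Take $\epsilon'=\epsilon/6$ and $\rho=U/\epsilon'$. Then (19) lies between $F(z)$ and $F(z)/(1-\epsilon')$. Apply Theorem 9 and Observation 10 to (18), with tolerance $\epsilon'$ and bound $U+1$. As in Theorem 12, $\psi=\psi_1+3\epsilon'$ has the required properties. □

Suppose that $\|Tx\|_\infty\le r$ whenever $Ax\le b$. Replacing $\phi$ by $\psi$ turns (1) into a single linear program, whose solution attains at least $e^{-\epsilon}$ times the maximal probability. In (2), the constraint $\psi(Tx)\le\pi$ is safe, and it admits every $x$ with $Ax\le b$ and $\phi(Tx)\le\pi-\epsilon$. Both statements remain true under integrality restrictions on $x$. A feasible point of high probability, as assumed by Fábián et al. (2019), is not needed.

If an absolute error in $F$ is acceptable, the dimension can be reduced first.

**Corollary 16** *For $n\ge3$ and any correlation matrix, there is a function $\psi$ of LP size $n^2\exp\big(C\log^4(\epsilon^{-1}\log n)\big)$ with $|e^{-\psi}-F|\le\epsilon$ on $\mathbb R^n$. The size is polynomial in $n$ if $\epsilon\ge\exp(-(\log n)^{1/4})$.*

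*Proof* We use two facts about standard normal distribution functions.

- If two correlation matrices differ entrywise by at most $\Delta$, the distribution functions differ by at most $C\sqrt\Delta\log n$ (Chernozhukov et al. 2022).
- For $t\ge0$, $F(z+t\mathbf 1)-F(z)\le t(\sqrt{2\log n}+2)$ (Nazarov's inequality; see Chernozhukov et al. 2017).

Let $\epsilon'=\epsilon/5$. By the lemma of Johnson and Lindenstrauss (1984), there are unit vectors in dimension $O(\Delta^{-2}\log n)$ whose inner products are within $\Delta$ of those of the $a_i$. At the cost of an error $\epsilon'$, we may thus take $d=O(\epsilon^{-4}\log^5n)$ in (18). With $\rho=(\sqrt{2\log n}+2)/\epsilon'$, passing to (19) adds an error of at most $\epsilon'$.

Apply Theorem 9 and Observation 10 with tolerance $\epsilon'$ and $U=\log(1/\epsilon')$, and fix a successful realization. Where $\psi_0>U$, both $e^{-\psi_0}$ and $e^{-\psi_1}$ are below $\epsilon'$. Hence $|e^{-\psi_1}-F|\le4\epsilon'$ on $[-\rho,\rho]^n$.

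The function $\psi_1$ is nonincreasing. Put $\psi(z)=\min\{\psi_1(z'):z'\le z,\ z'\le\rho\mathbf 1\}$. Capping coordinates at $\rho$ changes $F$ by at most $ne^{-\rho^2/2}\le\epsilon'$. If some $z_i<-\rho$, comparison with the nearest point of the cube shows that $F(z)$ and $e^{-\psi(z)}$ are both at most $5\epsilon'$. □

### 5.2 Logconcave noise and general convex constraints

Let $\xi\in\mathbb R^d$ have density $e^{-V}/I_0$, where $V$ satisfies Assumption 2 with $n=0$. Every isotropic logconcave density has this form with $R=O(d)$, by the density estimates in Theorem 5.14 of Lovász and Vempala (2007). Let $\Gamma(z,y)$ satisfy Assumption 1 with constant $R$, and put
$$p_t(z)=\mathrm P\big(\Gamma(z,\xi)\le t\big).$$
For example, $\Gamma(z,y)=\min_{v\ge0}\|z+Wv-y\|_\infty$ describes the feasibility of a second-stage problem with recourse matrix $W$.

**Corollary 17** *Under these conditions there is a random convex model $\psi$, made of $(n+1)\exp(C\log^4(dR/\epsilon))$ copies of $V$ and $\Gamma$, such that with probability at least $1-\epsilon$*
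$$p_0(z)-\epsilon\le e^{-\psi(z)}\le p_\epsilon(z)+\epsilon\qquad\text{for all }z\in[-R,R]^n .$$
*If $V$ and $\Gamma$ have LP size $s$, the size bound of Theorem 12 holds for $\psi$.*

*Proof* Let $\epsilon'=\epsilon/10$, and form $\hat V$ and $\sigma$ by (16) with this tolerance. Put
$$f(z,y)=\hat V(\sigma y)+\epsilon'^{-2}\max\{0,\Gamma(z,\sigma y)\},\qquad Q(z)=e^{c_2}\,\mathrm E\,e^{-f(z,g)},$$
where $c_2=\frac d2\log(2\pi\sigma^2)-\log I_0$.

From $\hat V\le V$ and $e^{-t}\ge1-t$ we get $Q\ge p_0-\epsilon'/2$. By Observation 11, $\int(e^{-\hat V}-e^{-V})\le2\epsilon'I_0$. Hence
$$Q\le2\epsilon'+p_{\epsilon'}+e^{-1/\epsilon'}\le p_\epsilon+3\epsilon' .$$

Apply Theorem 9 and Observation 10 with tolerance $\epsilon'$ and $U=R+d\log(3R\sigma)+\log(2/\epsilon')+1$, and set $\psi=\psi_1-c_2$. Then $e^{-\psi}\le e^{\epsilon'}Q$ on the cube, which gives the upper bound. Where $Q\ge\epsilon'/2$, we have $\psi_0\le U$ and so $e^{-\psi}\ge e^{-2\epsilon'}Q$, which gives the lower bound. Elsewhere $p_0\le\epsilon'$, and the lower bound is trivial. □

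The normalizing factor $I_0$ enters only through an additive constant. It can be estimated by Theorem 12 with $n=0$.

### 5.3 Comparison with models built from columns

The inner approximation of Fábián et al. (2018, 2019), based on points $z^1,\dots,z^m$, is
$$\phi_m(z)=\min\Big\{\sum_j\lambda_j\phi(z^j)\;:\;\lambda\ge0,\ \sum_j\lambda_j=1,\ \sum_j\lambda_jz^j\le z\Big\}.$$
The sizes obtained above cannot be reached in this form.

**Proposition 18** *Let $\phi=-\log F$ for $n$ independent standard normal variables, with $n$ sufficiently large. If $\phi_m\le\phi+0.01$ wherever $F\ge1/2$, then $m\ge e^{n/8}$.*

*Proof* We have $\phi(z)=\sum_i\vartheta(z_i)$, where $\vartheta=-\log\Phi$ and $\Phi$ is the univariate distribution function. Put
$$D(t,t')=\vartheta(t)-\vartheta(t')-\vartheta'(t')(t-t').$$
This is nonnegative, and it increases as $t$ moves away from $t'$.

Define $a$ by $\vartheta(a)=(\log2)/n$, and let $t_1=a+1/a$ and $a'=a+3/a$. For fixed $s$ and $n\to\infty$, the normal tail asymptotics give
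$$\vartheta(a+s/a)\sim e^{-s}\vartheta(a),\qquad \vartheta'(a+s/a)\sim-ae^{-s}\vartheta(a).$$
So $D(t_1,a)/\vartheta(a)\to e^{-1}$ and $D(t_1,a')/\vartheta(a)\to e^{-1}-3e^{-3}$. Both limits exceed $1/5$. Distinguishing $t\ge t_1$ and $t\le t_1$, we find for large $n$ that

$$D(t,a)+D(t,a')\ge\frac{\log2}{5n}\qquad(t\in\mathbb R). \tag{20}$$

Every $z\in\{a,a'\}^n$ has $F(z)\ge1/2$. Since $\nabla\phi(z)\le0$, the optimal weights in $\phi_m(z)$ satisfy
$$\sum_j\lambda_j\sum_iD(z^j_i,z_i)\le\phi_m(z)-\phi(z)\le0.01 .$$
Thus some column has $\sum_iD(z_i^j,z_i)\le0.01$. By (20), one column cannot serve two points that differ in at least $n/4$ coordinates, because $(\log 2)/20>0.02$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ holds at most the fraction $e^{-n/8}$ of $\{a,a'\}^n$. The bound on $m$ follows. □

## 6 Conclusion and discussion

For well-scaled integrands, integration of a logconcave function can be added to the operations that preserve linear programming descriptions, at the price of an error $\epsilon$ and a quasi-polynomial factor in size. The result holds in every dimension, and the integrand need be neither smooth nor strongly convex. Proposition 4 takes the place of the curvature assumptions used in iterative schemes: after smoothing, convexity alone bounds the derivatives of all higher orders.

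The result concerns the existence and size of formulations. The constants in (14) are far too large for computation, and we report no experiment. We do not improve on the running time of random walk methods for a single instance.

Two questions remain open here. We do not know whether the factor $\exp(C\log^4(dR/\epsilon))$ in Theorem 12 can be made polynomial. We also do not know whether the dependence on $R$ can be reduced to a power of $\log R$, which would allow one model to cover sections of exponentially different shapes.
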